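# The last iterate of Douglas–Rachford splitting for semidefinite programming with freely varying intermediate multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong's variant of the Douglas–Rachford (DR) splitting method for semidefinite programming computes an intermediate multiplier. Its step size may be chosen anew at every iteration, and so may the relaxation parameter. We ask whether such choices can make the last iterate much worse than an earlier one. We prove that they cannot. With the resolvent parameter fixed, and for arbitrary sequences in the admissible ranges, the merit function never exceeds a constant times its smallest earlier value. The constant depends only on the fixed parameters of the method and on a bound for the norm of the constraint map. If a primal–dual solution exists, this gives a dimension-free $O(1/k)$ bound for the last iterate. It is essential that all constraints share one step size. If each has its own, within an arbitrarily small range, the best iterate keeps the $O(1/k)$ bound, but for every large $k$ there is a linear program on which the $k$th iterate can lose a fixed power of $k$. As a consequence, the pointwise complexity bound of the hybrid proximal extragradient method fails for its last iterate.

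**Keywords** Semidefinite programming · Douglas–Rachford splitting method · Variable parameters · Last iterate · Iteration complexity

**Mathematics Subject Classification** 90C22 · 90C25 · 90C60 · 47H05

## 1 Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, and $X\succeq0$ when $X\in S^n$ is positive semidefinite. Given $C,A_1,\dots,A_m\in S^n$ and $b\in R^m$, put $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A^*(y)=\sum_iy_iA_i$. We consider the semidefinite program (SDP)

$$\text{Minimize }\langle C,X\rangle\quad\text{subject to}\quad\mathcal A(X)=b,\quad X\succeq0,\tag{1}$$

together with its dual

$$\text{Maximize }b^Ty\quad\text{subject to}\quad C-\mathcal A^*(y)\succeq0.\tag{2}$$

Large instances are often solved by methods that need one projection $[\cdot]_+$ onto the semidefinite cone per iteration [1–3]. Dong [4] proposed such a method as a variant of the Douglas–Rachford (DR) splitting method of Lions and Mercier [5]. For a fixed $\alpha>0$, it computes

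$$\bar y^k=y^k-\mu_k\big(\mathcal A(X^k)-b\big),\qquad \bar X^k=\big[X^k-\alpha\big(C-\mathcal A^*(\bar y^k)\big)\big]_+,\tag{3}$$

and then solves a linear system that involves a relaxation parameter $\gamma_k$. Progress is measured by the merit function

$$f_k=\|\mathcal A(X^k)-b\|^2+\alpha^{-2}\big\|X^k-[X^k-\alpha(C-\mathcal A^*(y^k))]_+\big\|_F^2 .\tag{4}$$

The case $\mu_k\equiv0$ is the DR method, for which $f_k$ is nonincreasing [4, Theorem 2], [6]. Since $f_k$ is summable when a primal–dual solution exists, the last iterate has the rates $O(1/k)$ and $o(1/k)$; see also [7,8]. For $\mu_k>0$, summability survives but monotonicity does not, and one is left with a bound on $\min_{j\le k}f_j$. The pointwise theory of the hybrid proximal extragradient (HPE) method [9,10] has the same limitation.

The other last-iterate results that we know for methods of this kind concern a single map, possibly with varying relaxation. Examples are the results on the extragradient method with constant step size [11,12]. The closest is the recent work of Santamaria [13]. It bounds the growth of the residual for DR splitting with two different resolvent step sizes and variable relaxation, when one operator is a subdifferential. When the map itself changes, analyses commonly require the changes to be summable [14]. Dong's method has no such requirement: $\mu_k$ may jump across its whole range at every iteration.

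This leads to the following question. *Can the choice of $\mu_k$ and $\gamma_k$ undo progress already made, so that $f_k$ exceeds an earlier value $f_j$ by an arbitrarily large factor?*

Our answer has two parts. First, for fixed $\alpha$ and all admissible sequences, we prove that

$$f_k\le\kappa\min_{j\le k}f_j .$$

Here $\kappa$ depends only on the fixed parameters of the method and on a bound for $\|\mathcal A\|$, and no solution need exist. If the starting point is at distance $R_0$ from the primal–dual solution set, it follows that $f_k=O(R_0^2/k)$, uniformly in $n,m,C,b$. We also obtain $f_k=o(1/k)$, which answers a referee's question recorded in [4, Sect. 4].

Second, the answer is reversed if each constraint has its own step size in (3). The best iterate keeps its bound. But however small the range of the step sizes, there is $\delta>0$ such that, for each large $k$, some linear program has a run with $f_k$ at least of order $R_0^2k^{-1+\delta}$. In particular, the first result does not extend to the general HPE method.

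To prove the first result, we compare the iterates with a continuous flow that has smoothed parameters and a Lyapunov function. We then restore the rough parameters by averaging the primal and dual parts of the flow with two different nonnegative kernels. The ingredients have precedents in higher-resolution differential equations for discrete methods [15], in averaging within enlargements of monotone operators [16], and in the filtered monotonicity inequalities of Zames and Falb [17].

Section 2 contains notation and three lemmas, and Sect. 3 states the method. Section 4 proves the last-iterate bounds. Section 5 relates the method to the Chambolle–Pock and HPE methods. Section 6 treats one step size per constraint, and Sect. 7 concludes.

## 2 Preliminaries

This section fixes the notation and collects the tools that do not depend on the method.

We regard $S^n$ as a Euclidean space and write $x,c,A,A^T$ for $X,C,\mathcal A,\mathcal A^*$. Norms are Euclidean or induced operator norms, and $\|v\|_{H}^2=\langle v,Hv\rangle$. We use three standard facts about the cone:

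- The projection is nonexpansive.
- Every $x$ equals $[x]_+-[-x]_+$, and these two parts are orthogonal.
- If $p,z\succeq0$, then $\langle p,z\rangle\ge0$.

A *triple* is a point $(p,z,\lambda)\in S^n\times S^n\times R^m$ with $p,z\succeq0$. Its *gap* is $\langle p,z\rangle$, and its *residuals* are

$$u=z-c+A^T\lambda,\qquad v=b-Ap .$$

**Lemma 1** *Any two triples satisfy*

$$\langle p-p',u-u'\rangle+\langle\lambda-\lambda',v-v'\rangle\le\langle p,z\rangle+\langle p',z'\rangle .$$

*Proof* The left side equals $\langle p-p',z-z'\rangle$, and both $\langle p,z'\rangle$ and $\langle p',z\rangle$ are nonnegative. □

Fix an even $C^2$ probability density $\phi$ on $R$ with support in $[-1,1]$, and put $\phi_L(t)=\phi(t/L)/L$. The next lemma recovers a rough time shift from a smoothed one by averaging.

**Lemma 2** *For every $\Theta>0$ there is $L\ge1$ with the following property. Let $\vartheta:R\to[0,\Theta]$ be measurable and let $\theta=\phi_L*\vartheta$. Then $|\dot\theta|\le1/2$, and there are integral operators $W,Y$, with kernels that vanish for $|t-\tau|>L$, such that, for almost every $t$:*

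(a) *$0\le W(t,\tau)\le1$ and $W1=1$;*

(b) *$W$ maps the function $\tau+\theta(\tau)$ to $t+\vartheta(t)$.*

*Moreover,*

(c) *$|Y(t,\tau)|\le1$ and $Y1=0$. For continuous $g$, the function $Yg$ is locally Lipschitz and $(Yg)'=Wg-g$ almost everywhere.*

*Proof* The constants in $O(\cdot)$ depend only on $\Theta$ and $\phi$. Clearly $\dot\theta=O(1/L)$. Let $\varpi$ be the uniform probability density on $[-L,L]$. The function

$$\Gamma(t)=1_{\{t\ge0\}}-\int_{-\infty}^t\varpi*\phi_L$$

is bounded by one and vanishes outside $[-2L,2L]$. Hence $\Psi=\Gamma*\vartheta$ is Lipschitz, with

$$\Psi=O(L),\qquad\dot\Psi=\vartheta-\varpi*\theta=O(1).$$

The function $\varrho=1+\dot\phi_L*\theta$ satisfies $\varrho=1+O(1/L)$ and $\dot\varrho=O(1/L^2)$. So, for large $L$, the quotient $\psi=\Psi/\varrho$ satisfies $\psi=O(L)$ and $\dot\psi=O(1)$.

Let $\Gamma_0(t)=t/(2L)-\operatorname{sign}(t)/2$ for $|t|\le L$, and $\Gamma_0(t)=0$ otherwise. Define

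$$Yg=\Gamma_0*g+\psi\,(\dot\phi_L*g),\qquad Wg=\varpi*g+\frac d{dt}\Big(\psi\,(\dot\phi_L*g)\Big).$$

For $|t-\tau|\le L$, the kernels satisfy

$$W(t,\tau)=\frac1{2L}+\dot\psi(t)\dot\phi_L(t-\tau)+\psi(t)\ddot\phi_L(t-\tau)=\frac1{2L}+O(L^{-2})$$

and $|Y(t,\tau)|\le\frac12+O(1/L)$. Both $\Gamma_0$ and $\dot\phi_L$ have integral zero, and $(\Gamma_0*g)'=\varpi*g-g$. This proves (a) and (c) for large $L$.

For $g(\tau)=\tau+\theta(\tau)$ we have $\dot\phi_L*g=\varrho$. Thus $Wg=t+\varpi*\theta+\dot\Psi=t+\vartheta$, which is (b). □

The last lemma is needed only in Sect. 6.

**Lemma 3** *For every $n$ there are $m$ and $U\in R^{m\times n}$ with $U^TU=I$ and the following property. Whenever $h,s\in R^n$ and $\|h\|\le\|s\|/2$, some diagonal matrix $E$ with entries in $[-1,1]$ satisfies $U^TEUs=h$.*

*Proof* For fixed $s$, the vectors $U^TEUs$ form a compact convex set with support function $a\mapsto\sum_i|(Us)_i(Ua)_i|$. It suffices to make this sum at least $1/2$ for all unit vectors $a,s$.

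Take $U=G(G^TG)^{-1/2}$, where $G$ has independent standard normal entries. As $m\to\infty$, the uniform law of large numbers shows that the sum converges almost surely, uniformly in unit $a,s$, to

$$\mathbb E\,|g_1(g_1\cos\varphi+g_2\sin\varphi)| .$$

Here $\varphi$ is the angle between $a$ and $s$, and $g_1,g_2$ are independent standard normal variables. Averaging over the sign of $g_2$ turns this expectation into

$$\mathbb E\max\{g_1^2|\cos\varphi|,\ |g_1g_2\sin\varphi|\}\ge\max\Big\{|\cos\varphi|,\ \frac2\pi|\sin\varphi|\Big\}\ge\Big(1+\frac{\pi^2}4\Big)^{-1/2}>\frac12 .$$

So a suitable $U$ exists. □

## 3 Method

We now state the method of [4], with the variable relaxation that is allowed in its implementation SDPsplit. We keep the name *Method 1*. Put

$$w=\begin{pmatrix}x\\y\end{pmatrix},\qquad M=\begin{pmatrix}0&-\alpha A^T\\ \alpha A&0\end{pmatrix}.$$

Step 0. Choose $w^0$, $\alpha>0$, $0<\sigma<1$ and $0<\gamma_{\min}\le\gamma_{\max}<2\sigma$. Put $\mu_{\max}=2(1-\sigma)/\max\{1,\|AA^T\|\}$ and $k=0$.

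Step 1. Choose any $\mu_k\in[0,\mu_{\max}]$ and compute $\bar y^k,\bar x^k$ by (3). Put

$$r^k=x^k-\bar x^k,\qquad s^k=\alpha(Ax^k-b),\qquad d^k=(r^k,s^k).$$

Step 2. Choose any $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$ and solve

$$(I+M)(w^{k+1}-w^k)=-\gamma_kd^k.\tag{5}$$

Increase $k$ by one and return to Step 1.

The choices may depend on the iterates in any way. SDPsplit also changes $\alpha$ during finitely many initial iterations. Our results apply to it from the last such change onward.

We write $a\lesssim a'$ if $a$ is at most $a'$ times a constant that depends only on $\alpha,\sigma,\gamma_{\min},\gamma_{\max}$ and an upper bound for $\|A\|$.

In all proofs we replace $(c,A,b)$ by $\alpha(c,A,b)$ and $\mu_k$ by $\mu_k/\alpha$. This leaves the iterates and the solutions unchanged, removes $\alpha$ from the formulas, and multiplies $f_k$ by $\alpha^2$. For the scaled data,

$$0\le\mu_k\le2/\alpha,\qquad\mu_k\|A\|\le2(1-\sigma).\tag{6}$$

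We put $B_0=I+A^TA$ and $B=I+AA^T$, so that $(I+M)(I-M)=\operatorname{diag}(B_0,B)$.

The projections in (3) and (4) differ by at most $\mu_k\|A\|\|s^k\|\le2\|s^k\|$. Therefore

$$\tfrac13\|d^k\|\le\sqrt{f_k}\le3\|d^k\|.\tag{7}$$

Each iteration also produces a triple with gap zero, namely

$$p^k=\bar x^k,\qquad z^k=c-A^T\bar y^k-r^k,\qquad\lambda^k=\bar y^k-s^k .$$

Substitution shows that this triple and its residuals satisfy

$$(p^k,\lambda^k)=w^k-d^k-(0,\mu_ks^k),\qquad(u^k,v^k)=-(I-M)d^k.\tag{8}$$

## 4 Convergence properties

In this section we compare the last iterate of Method 1 with the best one. The following assumption is used only to turn this comparison into a rate.

**Assumption 1** There is $w^*=(x^*,y^*)$ with $Ax^*=b$, $x^*\succeq0$, $c-A^Ty^*\succeq0$ and $\langle x^*,c-A^Ty^*\rangle=0$.

We denote by $R_0$ the distance from $w^0$ to the set of such points. Our first lemma shows that the method follows any sequence of triples that nearly satisfies (8).

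**Lemma 4** *Let $(\tilde p^k,\tilde z^k,\tilde\lambda^k)$ be triples with residuals $\tilde u^k,\tilde v^k$ and gaps $\varepsilon_k$. Define $\tilde d^k=(\tilde r^k,\tilde s^k)$ by $(\tilde u^k,\tilde v^k)=-(I-M)\tilde d^k$. Let $\tilde w^k$ satisfy $(I+M)(\tilde w^{k+1}-\tilde w^k)=-\gamma_k\tilde d^k$, and put*

$$e^k=(\tilde p^k,\tilde\lambda^k)-\tilde w^k+\tilde d^k+(0,\mu_k\tilde s^k).$$

*Then, for every $N$,*

$$\sum_{k=0}^N\|d^k-\tilde d^k\|^2\lesssim\|w^0-\tilde w^0\|^2+\sum_{k=0}^N\big(\|e^k\|^2+\varepsilon_k\big).$$

*Proof* Write $q^k=(I+M)(w^k-\tilde w^k)$ and $d=(r,s)=d^k-\tilde d^k$. Lemma 1 and (8) give

$$\big\langle w^k-\tilde w^k-d-(0,\mu_ks)-e^k,\ (I-M)d\big\rangle\ge-\varepsilon_k .$$

Since $M$ is skew-symmetric, this reads

$$\langle q^k,d\rangle\ge\|d\|^2+\langle\mu_ks,s-Ar\rangle+\langle(I+M)e^k,d\rangle-\varepsilon_k.\tag{9}$$

By (6), $\langle\mu_ks,s-Ar\rangle\ge-(1-\sigma)\|d\|^2$. As $q^{k+1}=q^k-\gamma_kd$, we obtain

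$$\|q^{k+1}\|^2\le\|q^k\|^2-\gamma_k(2\sigma-\gamma_k)\|d\|^2+2\gamma_k\big(\|(I+M)e^k\|\|d\|+\varepsilon_k\big).$$

The factor $\gamma_k(2\sigma-\gamma_k)$ is bounded away from zero. Young's inequality and summation finish the proof. □

The comparison sequence will be built from the following flow.

**Lemma 5** *Let $\theta_1,\theta_2$ be $C^1$ functions on $[t_0,\infty)$ with*

$$1-\gamma_{\max}/2\le\theta_1\le\theta_2\le1+2/\alpha,\qquad\dot\theta_2\ge-1/2 .$$

*Take a triple with gap zero whose residuals have norm at most $\epsilon$. There is a $C^1$ curve of triples $(\xi,\zeta,\eta)$ that starts there at time $t_0$, and a continuous curve of triples $(p,z,\lambda)$ with gap zero and residuals $u,v$, such that*

$$p=\xi+\theta_1\dot\xi,\quad z=\zeta+\theta_2\dot\zeta,\quad\lambda=\eta+\theta_2\dot\eta,\quad\dot\xi=u,\quad\dot\eta=B^{-1}v.\tag{10}$$

*The residuals $\hat u,\hat v$ of $(\xi,\zeta,\eta)$ satisfy*

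$$u=\hat u+\theta_2\dot{\hat u},\qquad v=\hat v+\theta_1\dot{\hat v},\qquad\dot{\hat v}=-Au,\tag{11}$$

$$\sup_t\big(\|\hat u\|^2+\|\hat v\|^2\big)+\int_{t_0}^\infty\Big(\|\dot{\hat u}\|^2+\|\dot{\hat v}\|^2+\langle\xi,\zeta\rangle\Big)dt\lesssim\epsilon^2.\tag{12}$$

*Proof* Given $t,\xi,\eta$, let $p$ minimize

$$\langle c-A^T\eta,p\rangle+\frac1{2\theta_1}\|p-\xi\|^2+\frac{\theta_2}2\|Ap-b\|_{B^{-1}}^2$$

over $p\succeq0$, and let $z$ be the gradient of this function at $p$. Then $z\succeq0$ and $\langle p,z\rangle=0$. With $v=b-Ap$ and $\lambda=\eta+\theta_2B^{-1}v$, the other residual is $u=(p-\xi)/\theta_1$.

By strong convexity, $p$ is continuous in $t$ and uniformly Lipschitz in $(\xi,\eta)$. So the system

$$\dot\xi=u,\qquad\dot\eta=B^{-1}v,\qquad\dot\zeta=(z-\zeta)/\theta_2$$

has a global solution, and it satisfies (10). Variation of constants gives

$$\xi(t)=e^{-\int_{t_0}^t1/\theta_1}\xi(t_0)+\int_{t_0}^t\frac{e^{-\int_\tau^t1/\theta_1}}{\theta_1(\tau)}\,p(\tau)\,d\tau,\tag{13}$$

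and the same formula holds with $(\zeta,z,\theta_2)$ in place of $(\xi,p,\theta_1)$. Hence $\xi,\zeta\succeq0$. The relations (11) follow from (10).

From (11) and $\dot{\hat u}=\dot\zeta+A^TB^{-1}v$ we get

$$\frac12\frac d{dt}\Big(\|\hat u\|^2+\|\hat v\|_{B^{-1}}^2\Big)=\langle\dot\xi,\dot\zeta\rangle-\theta_2\|\dot{\hat u}\|^2-\theta_1\|\dot{\hat v}\|_{B^{-1}}^2 .$$

Put $G=\langle\xi,\zeta\r\rangle\ge0$. The equality $\langle p,z\rangle=0$ means that $\langle\dot\xi,z\rangle=-\langle\xi,z\rangle/\theta_1$. Therefore

$$\theta_2\langle\dot\xi,\dot\zeta\rangle+\dot G=\langle\dot\xi,z\rangle+\langle\xi,\dot\zeta\rangle=\Big(\frac1{\theta_2}-\frac1{\theta_1}\Big)\langle\xi,z\rangle-\frac G{\theta_2}\le-\frac G{\theta_2}.$$

Thus the nonnegative function $V=\frac12\|\hat u\|^2+\frac12\|\hat v\|_{B^{-1}}^2+G/\theta_2$ satisfies

$$\dot V\le-\theta_2\|\dot{\hat u}\|^2-\theta_1\|\dot{\hat v}\|_{B^{-1}}^2-\frac{1+\dot\theta_2}{\theta_2^2}\,G .$$

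Since $V(t_0)\le\epsilon^2$, integration proves (12). □

**Theorem 1** *There is a constant $\kappa$, depending only on $\alpha,\sigma,\gamma_{\min},\gamma_{\max}$ and an upper bound for $\|A\|$, such that every run of Method 1 satisfies*

$$f_k\le\kappa\min_{0\le j\le k}f_j\qquad\text{for all }k .$$

*Proof* Every tail of a run is a run. By (7), it therefore suffices to show that $\|d^k\|\lesssim\epsilon:=\|d^0\|$.

*The flow.* Put $T_0=0$, $T_{k+1}=T_k+\gamma_k$ and $I_k=[T_k,T_{k+1})$. Define

$$\vartheta_1=1-\gamma_k/2,\qquad\vartheta_2=1+\mu_k-\gamma_k/2\qquad\text{on }I_k,$$

and extend these functions to $t<0$ by their values on $I_0$. Lemma 2, with $\Theta=1+2/\alpha$, provides $L$ and $\theta_i,W_i,Y_i$ for $i=1,2$. The functions $\theta_1,\theta_2$ satisfy the hypotheses of Lemma 5. Start its flow at $t_0=-L$ from $(p^0,z^0,\lambda^0)$. By (8), the initial residuals are $\lesssim\epsilon$, so (12) holds.

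Let

$$J_k=[T_k-L,\ T_{k+1}+L],\qquad\rho_k=\int_{J_k}\big(\|\dot{\hat u}\|+\|\dot{\hat v}\|\big)dt .$$

The intervals $J_k$ have length at most $2L+2$, and they have bounded overlap because $\gamma_k\ge\gamma_{\min}$. Hence (12) gives

$$\sum_k\rho_k^2\lesssim\epsilon^2.\tag{14}$$

Below, $O(\rho_k)$ denotes a vector of norm $\lesssim\rho_k$.

*The comparison sequence.* Define

$$\tilde p^k=\frac1{\gamma_k}\int_{I_k}W_1p,\qquad\tilde z^k=\frac1{\gamma_k}\int_{I_k}W_2z,\qquad\tilde\lambda^k=\frac1{\gamma_k}\int_{I_k}W_2\lambda .$$

By Lemma 2(a), these form a triple, and its residuals are

$$\tilde u^k=\frac1{\gamma_k}\int_{I_k}W_2u,\qquad\tilde v^k=\frac1{\gamma_k}\int_{I_k}W_1v .$$

Put

$$\tilde\xi^k=\xi(T_k)+(Y_2u)(T_k),\qquad\tilde y^k=\eta(T_k)+B^{-1}(Y_1v)(T_k),\qquad\tilde x^k=B_0^{-1}(\tilde\xi^k+A^Tb).$$

Lemma 2(c) and (10) give the exact relations

$$\tilde\xi^{k+1}-\tilde\xi^k=\gamma_k\tilde u^k,\qquad\tilde y^{k+1}-\tilde y^k=\gamma_kB^{-1}\tilde v^k .$$

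Since $(I+M)(I-M)=\operatorname{diag}(B_0,B)$, the sequence $\tilde w^k=(\tilde x^k,\tilde y^k)$ obeys the recursion in Lemma 4, and

$$\tilde r^k=B_0^{-1}(A^T\tilde v^k-\tilde u^k),\qquad\tilde s^k=-B^{-1}(\tilde v^k+A\tilde u^k).$$

Using $\tilde v^k=b-A\tilde p^k$, we find

$$e^k=\Big(B_0^{-1}(\tilde p^k-\tilde\xi^k-\tilde u^k),\ \ \tilde\lambda^k-\tilde y^k-(1+\mu_k)B^{-1}(\tilde v^k+A\tilde u^k)\Big).\tag{15}$$

*The errors.* Write $\hat u_k=\hat u(T_k)$ and $\hat v_k=\hat v(T_k)$. By (11),

$$\int_{J_k}\big(\|u-\hat u_k\|+\|v-\hat v_k\|+\|Au\|\big)dt\lesssim\rho_k.\tag{16}$$

The kernels are bounded, $W_i1=1$ and $Y_i1=0$. So (16) implies

$$\begin{gathered}\tilde u^k=\hat u_k+O(\rho_k),\qquad\tilde v^k=\hat v_k+O(\rho_k),\qquad A\tilde u^k=O(\rho_k),\\ \tilde\xi^k=\xi(T_k)+O(\rho_k),\qquad\tilde y^k=\eta(T_k)+O(\rho_k).\end{gathered}\tag{17}$$

By (10) and (16), the function

$$p(\tau)-\xi(T_k)-\big(\tau+\theta_1(\tau)-T_k\big)\hat u_k$$

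has $L^1$ norm $\lesssim\rho_k$ on $J_k$. Apply $W_1$, use Lemma 2(b), and average over $I_k$. The mean of $t+\vartheta_1(t)-T_k$ on $I_k$ is $1$, so

$$\tilde p^k=\xi(T_k)+\hat u_k+O(\rho_k).$$

The mean of $t+\vartheta_2(t)-T_k$ on $I_k$ is $1+\mu_k$, so the same argument gives

$$\tilde\lambda^k=\eta(T_k)+(1+\mu_k)B^{-1}\hat v_k+O(\rho_k).$$

Inserting these two relations and (17) into (15), we obtain $e^k=O(\rho_k)$.

*The gaps.* Lemma 2(a) gives $0\preceq\tilde p^k\preceq\int_{J_k}p$ and $0\preceq\tilde z^k\preceq\int_{J_k}z$. For $t\in I_{k+1}+L$ and $\tau\in J_k$, we have $0\le t-\tau\le2L+4$. On this range, the weights in (13) and in its analogue for $\zeta$ are at least some $c_0>0$ with $1/c_0\lesssim1$. Hence

$$\xi(t)\succeq c_0\tilde p^k,\qquad\zeta(t)\succeq c_0\tilde z^k\qquad(t\in I_{k+1}+L).$$

It follows that $\varepsilon_k\lesssim\int_{I_{k+1}+L}\langle\xi,\zeta\rangle\,dt$. These intervals are disjoint, so $\sum_k\varepsilon_k\lesssim\epsilon^2$ by (12).

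*Conclusion.* By (10)–(12), the vectors $\xi(0)-p^0$ and $\eta(0)-\lambda^0$ have norm $\lesssim\epsilon$. Moreover,

$$B_0(x^0-\tilde x^0)=p^0-\tilde\xi^0+r^0+A^Ts^0,\qquad y^0-\tilde y^0=\lambda^0-\tilde y^0+(1+\mu_0)s^0 .$$

Together with (14) and (17), this gives $\|w^0-\tilde w^0\|\lesssim\epsilon$. Lemma 4 now yields $\sum_k\|d^k-\tilde d^k\|^2\lesssim\epsilon^2$. Finally, $\|\tilde d^k\|\lesssim\epsilon$ by (12), (14) and (17). Therefore $\|d^k\|\lesssim\epsilon$. □

**Theorem 2** *Under Assumption 1, every run of Method 1 satisfies*

$$f_k\lesssim\frac{R_0^2}{k+1}\qquad\text{and}\qquad f_k=o(1/k).$$

*Proof* Let $w^*$ be the solution nearest to $w^0$. Apply Lemma 4 to the constant triple $(x^*,c-A^Ty^*,y^*)$, with $\tilde w^k=w^*$. Its residuals, gaps and errors vanish, so (7) gives

$$\sum_jf_j\lesssim R_0^2.\tag{18}$$

By Theorem 1, $(k+1)f_k\le2\kappa\sum_{k/2\le j\le k}f_j$. Both assertions follow. □

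Theorem 1 does not hold with $\kappa=1$. In the unscaled variables, take $n=m=1$, $A=b=1$, $\mu_0>0$, $C=\mu_0/2$, $\gamma_0=1$ and $w^0=0$. Then $f_0=1$, whereas $f_1\to1+\mu_0^2/4$ as $\alpha\to0$.

The proofs use no spectral property of semidefinite matrices. They apply to any closed convex cone in a Euclidean space, with $z$ and $\zeta$ taken in the dual cone.

## 5 Relations to existing methods

We give two other descriptions of Method 1, both for $\gamma_k\equiv1$.

First, eliminating $X^k$ from (5) gives, for $k\ge1$ and in the unscaled variables,

$$\begin{aligned}\bar X^k&=\Big[\bar X^{k-1}-\alpha C+\alpha\mathcal A^*\big(y^k+(1+\mu_k/\alpha)(y^k-y^{k-1})\big)\Big]_+,\\ y^{k+1}&=y^k-\alpha(I+\alpha^2AA^T)^{-1}\big(\mathcal A(\bar X^k)-b\big).\end{aligned}$$

This is a preconditioned Chambolle–Pock method [18] with extrapolation parameter $1+\mu_k/\alpha$. Convergence with a constant parameter other than one is studied in [19]. Theorem 2 gives a last-iterate bound when the parameter varies arbitrarily in $[1,1+\mu_{\max}/\alpha]$.

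Second, recall the HPE method [9] for a maximal monotone operator $T$, here with unit steps and no enlargement. For a tolerance $\tau\in(0,1)$, it requires

$$d^k\in T(\hat q^k),\qquad\|d^k+\hat q^k-q^k\|\le\tau\|\hat q^k-q^k\|,\qquad q^{k+1}=q^k-d^k.\tag{19}$$

If $T$ has a zero, then $\min_{j\le k}\|d^j\|^2=O(\operatorname{dist}(q^0,T^{-1}0)^2/k)$ [10].

For $q=(I+M)w$, let $F(q)$ be the vector $d$ that Step 1 computes at $w$ with $\mu_k=0$. Inequality (9), applied to two such points, shows that $F$ is firmly nonexpansive. Hence $F=I-(I+T)^{-1}$ for a maximal monotone operator $T$ with the same zeros as $F$ [20].

With the scaled data, put

$$q^k=(I+M)w^k,\qquad g^k=-(I+M)(0,\mu_ks^k),\qquad\hat q^k=q^k+g^k-d^k .$$

Then $d^k=F(q^k+g^k)$, and so $d^k\in T(\hat q^k)$. The inequality in (19) becomes $\|g^k\|\le\tau\|d^k-g^k\|$. It holds whenever

$$\|I+M\|\,\|\mu_k\|\le\tau/(1+\tau).\tag{20}$$

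Thus Method 1 with small step sizes is an HPE method. The next section shows that this fact alone cannot imply Theorem 2.

## 6 A version with one step size per constraint

Let *Method 2* be Method 1 with $\mu_k$ replaced by a diagonal matrix whose entries lie in $[0,\bar\mu]$, where $0<\bar\mu\le\mu_{\max}$.

Relations (7), (8), (18), Lemma 4 and the HPE description remain valid with the same proofs. The proof of Theorem 1 does not carry over, because one scalar kernel $W_2$ has to average both $z$ and all components of $\lambda$. We first bound the possible loss and then show that it occurs.

### 6.1 An upper bound

The following argument is in the spirit of the suffix-averaging technique of Shamir and Zhang [21].

**Theorem 3** *Under Assumption 1, every run of Method 2 satisfies*

$$\min_{j\le k}f_j\lesssim\frac{R_0^2}{k+1},\qquad f_k\lesssim R_0^2\,(k+1)^{-1+\kappa'\bar\mu},$$

*where $\kappa'\lesssim1$ does not depend on $\bar\mu$.*

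*Proof* The first bound follows from (18). For the second, let $\|d\|_l$ be the root mean square of $\|d^i\|$ over $k-l<i\le k$.

For even $l\le k+1$, run the DR method from $w^{k-l+1}$ with the same $\gamma_i$, and call its vectors $\tilde d^i$. In Lemma 4 the gaps vanish and $e^i=(0,\mu_i\tilde s^i)$. So

$$\|d-\tilde d\|_l\le\beta\|\tilde d\|_l,$$

where $\beta=\kappa_1\bar\mu$ and $\kappa_1\lesssim1$.

A DR step with any relaxation in $(0,2)$ does not increase the merit function [4, Theorem 2]. Hence $\|\tilde d\|_{l/2}\le\|\tilde d\|_l$. If $\beta\le1/2$, it follows that

$$\|d\|_{l/2}\le(1+\sqrt2\beta)\|\tilde d\|_l\le\frac{1+\sqrt2\beta}{1-\beta}\|d\|_l\le(1+5\beta)\|d\|_l .$$

Iterate this from the largest power of two $l\le k+1$. By (7) and (18),

$$\|d^k\|^2\le l^{15\beta}\|d\|_l^2\lesssim R_0^2\,(k+1)^{-1+15\beta}.$$

If $\beta>1/2$, the last bound is immediate from (7) and (18). Take $\kappa'=15\kappa_1$. □

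### 6.2 A lower bound

We excite successively faster oscillations on successively shorter final stretches of the run. Accumulation over many time scales also underlies the last-iterate lower bounds for subgradient descent in [22].

**Theorem 4** *Fix $\alpha>0$, $0<\sigma<1$, $0<\gamma<2\sigma$ and $0<\bar\mu\le2(1-\sigma)$. There are $\delta,c_1>0$ such that, for every sufficiently large $N$, the following holds. Some problem (1) with diagonal data and $\|A\|\le1$ satisfies Assumption 1 and has a run of Method 2 with $\gamma_k\equiv\gamma$ for which*

$$f_N\ge c_1N^\delta f_0>0,\qquad f_N\ge c_1N^{-1+\delta}R_0^2 .$$

*Proof* We use the scaled data. So we need $\|A\|\le\alpha$, and the entries of $\mu_k$ must lie in $[0,2\nu]$, where $\nu=\bar\mu/(2\alpha)$. Put $a=\gamma(2+\nu-\gamma)>0$, and fix an integer

$$N_*>\max\{2a,\ (2+\nu)^2,\ 1+\alpha^{-2}\}.$$

An integer $Q\ge\max\{2,2a\}$, independent of $N$, will be chosen below.

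*The problem.* Given $N\ge N_*$, let $J$ be the largest integer with $N_*Q^J\le N$. For $0\le j\le J$, put

$$N_j=N_*Q^{J-j},\qquad k_j=N-\sum_{i>j}N_i,\qquad\omega_j=(N_j-1)^{-1/2}.$$

Then $0\le k_0\le N<QN_0$. Let $n=2(J+1)$ and $\Omega=\operatorname{diag}(\omega_0I_2,\dots,\omega_JI_2)$, and take $U$ from Lemma 3. Set

$$C=0,\qquad\mathcal A(X)=U\Omega\operatorname{diag}(X),\qquad b=\mathcal A(I).$$

Then $\|A\|\le\alpha$, and $(I,0)$ satisfies Assumption 1. A diagonal starting matrix gives diagonal iterates, which we identify with vectors in $R^n$.

*Prescribing a run.* For a bounded sequence $\ell^k\in R^n$, write $D\ell^k=(\ell^{k+1}-\ell^k)/\gamma$ and define

$$\varsigma^k=-D\ell^k,\qquad x^k=\mathbf 1+\Omega^{-1}\varsigma^k,\qquad y^k=U(\ell^k-\varsigma^k).$$

Then $s^k=U\varsigma^k$, and the second block row of (5) holds. If the projection in (3) is inactive, the first block row is equivalent to

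$$U^T(\mu_k-\nu I)U\varsigma^k=h^k:=\big((I+\Omega^{-2})D^2+(2+\nu)D+I\big)\ell^k .$$

By Lemma 3, an admissible diagonal $\mu_k$ solves this equation provided that

$$\|h^k\|\le\tfrac\nu2\|\varsigma^k\|.\tag{21}$$

Multiplying $\ell$ by a small positive number preserves (21) and makes all projections inactive. The estimates below are homogeneous, so we suppress this factor.

*The oscillations.* Identify each two-dimensional block with the complex plane. Let $\beta_j$ be a root of $N_j\beta^2+(2+\nu)\beta+1$, and put $\Lambda_j=1+\gamma\beta_j$. The roots are not real, and

$$|\beta_j|^2=1/N_j,\qquad|\Lambda_j|^2=1-a/N_j\ge e^{-2a/N_j}.$$

Fix a $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With amplitudes $a_j>0$, where $a_0=1$, define

$$\ell_j^k=a_j\sqrt{N_j}\,\chi_j^k\Lambda_j^{\,k-k_j},\qquad\chi_0^k=1,\qquad\chi_j^k=\chi\Big(\frac{k-k_{j-1}-1}{N_j-1}\Big)\quad(j\ge1).$$

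On block $j$, the operator that defines $h$ is $N_j(D-\bar\beta_j)(D-\beta_j)$. Hence

$$h_j^k=a_jN_j^{3/2}\Lambda_j^{\,k+1-k_j}\big(\Lambda_jD^2\chi_j^k+(\beta_j-\bar\beta_j)D\chi_j^k\big).$$

Thus $h_0\equiv0$. For $j\ge1$, $h_j^k$ vanishes outside the stage $k_{j-1}\le k<k_j$. Within this stage,

$$|\Lambda_j|^{k+1-k_j}\le e^a,\qquad D\chi_j^k=O(N_j^{-1}),\qquad D^2\chi_j^k=O(N_j^{-2}).$$

So $|h_j^k|\le Ka_j$, where $K$ depends only on $\gamma,a$ and $\chi$. We also have $\varsigma_j^k=0$ for $j\ge1$ and $k\le k_{j-1}$, while

$$|\varsigma_j^k|^2=a_j^2(1-a/N_j)^{k-k_j}\qquad\text{for }k\ge k_j .$$

*The amplitudes.* Put $S_j=\|\varsigma^{k_j}\|^2$. This number depends only on $a_0,\dots,a_j$, and $S_0=1$. Choose recursively

$$a_j=\varepsilon\sqrt{S_{j-1}},\qquad\varepsilon=\nu/(4K).$$

For $k_{j-1}\le k\le k_j$, the blocks with index less than $j$ contribute at least

$$(1-a/N_{j-1})^{N_j}S_{j-1}\ge(1-a/Q)S_{j-1}\ge S_{j-1}/2$$

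to $\|\varsigma^k\|^2$. During stage $j$ we have $\|h^k\|\le\frac\nu4\sqrt{S_{j-1}}$, and outside the stages $h^k=0$. So (21) holds for every $k$.

Now fix $Q$ so that also $Q\ge2a/\varepsilon^2$. Then

$$S_j\ge(1-a/Q+\varepsilon^2)S_{j-1}\ge(1+\varepsilon^2/2)S_{j-1}.$$

With $\delta=\log(1+\varepsilon^2/2)/\log Q$, we conclude that

$$f_N\ge S_J\ge Q^{\delta J}\ge\big(N/(QN_*)\big)^\delta .$$

At $k=0$ only block $0$ is present, with $0<\|\varsigma^0\|\le e^{aQ}$ and $\|\ell^0\|\le e^{aQ}\sqrt{N_0}$. Therefore

$$R_0^2=O(N),\qquad0<f_0\le\|\varsigma^0\|^2+\omega_0^2\|y^0\|^2=O(1).$$

Both assertions follow. □

The example depends on $N$ and has redundant equality constraints, which the method permits. Keeping only block $0$, with $\mu_k\equiv\nu I$, shows that the order $R_0^2/k$ in Theorem 2 cannot be improved uniformly over problems.

**Corollary 1** *For every $\tau\in(0,1)$ there are $\delta,c_2>0$ with the following property. For every sufficiently large $N$, some maximal monotone operator on a Euclidean space has a zero and a run of (19) with*

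$$\|d^N\|^2\ge c_2N^{-1+\delta}\operatorname{dist}(q^0,T^{-1}0)^2>0 .$$

*Proof* Apply Theorem 4 with $\alpha=\gamma=1$ and $\sigma=3/4$. Then $\|I+M\|\le\sqrt2$, so (20) holds if $\bar\mu$ is small enough. Now use (7) and $\operatorname{dist}(q^0,T^{-1}0)\le\sqrt2R_0$. □

## 7 Conclusions

For fixed $\alpha$, no admissible choice of scalar step sizes and relaxation parameters can make the last iterate of Dong's method worse than its best iterate by more than a constant factor. When a primal–dual solution exists, the method therefore has the same order of last-iterate complexity as DR splitting, independently of the dimensions. With one step size per constraint, a polynomial loss is possible, and the same is true of the general HPE method.

Two quantitative questions remain open. The constant in Theorem 1 is large as our proof gives it, particularly for small $\alpha$, and we do not know its best value. Theorems 3 and 4 show that the exponent lost by Method 2 is positive and tends to zero with $\bar\mu$, but they do not determine it.
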